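\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Exact eigenvalue statistics for ADMM: randomly oriented products of two indefinite Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local speed of ADMM is set by the eigenvalues of a product of two indefinite self-adjoint matrices, which are known to lie in the union of a disk and a real segment. We determine how they are distributed when the factors are complex Hermitian and their relative orientation is a uniformly random unitary matrix. For every dimension, and for arbitrary prescribed spectra with distinct nonzero entries, we give the joint law of all the eigenvalues in closed form. We then show that, if each factor is a two-level, Jacobi, or Gaussian matrix, the law is an explicit reweighting of independent $2\times2$ problems and a real remainder. In even dimension, and with equal multiplicities in any two-level factor, the distribution of the ADMM rate is a ratio of Pfaffians. If in addition the factors are symmetric in law about zero and are not both reflections, we obtain the exact law of the number of real eigenvalues, the $\sqrt n$ asymptotics of its mean, and a common local limit for the non-real eigenvalues near the real axis. The product of two independent GUE matrices is included as a special case.
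\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} alternating direction method of multipliers (ADMM) is a standard tool for splitting a large optimisation task into simple steps \cite{boyd}. It addresses the problem
\begin{equation}\label{problem}
\min\; f_1(x_1)+f_2(x_2)\qquad \text{s.t. } A_1x_1=A_2x_2+b
\end{equation}
by minimising an augmented Lagrangian in $x_1$ and $x_2$ in turn. Once linearised at the solution, an iteration multiplies the error by
\begin{equation}\label{R}
R=(1-q)I+qN\;,\qquad N=D_1D_2\;,
\end{equation}
where $q$ is a relaxation parameter and $D_i$ is the Jacobian of the reflected proximity operator of $f_i$. The local rate is the spectral radius $\rho(R)$. Both Jacobians are self-adjoint but, as a rule, indefinite, so that $N$ has real as well as non-real eigenvalues.

Rate bounds that treat the two factors separately are given in \cite{gb}. The polyhedral case is described through principal angles in \cite{lfp}, and an enclosure by a disk and an interval is found for saddle-point problems in \cite{zw}. Our starting point is the work of Erseghe \cite{ers}, who locates the eigenvalues of $N$ in an annulus and two real segments, and reduces $N$ to $2\times2$ blocks when each factor has only two distinct eigenvalues. That paper also notes that the same shape occurs for random matrices, that on a random instance the enclosure is tighter on the real axis than off it, and that a cyclic choice of $q$ might remove the larger real eigenvalues. These observations call for the probability law of the spectrum, and in particular for the law of its real part.

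For unitarily invariant factors this law is understood when both factors are positive definite \cite{kly,kk}, or when one of them is \cite{fil,kie}. The spectrum is then real. For two indefinite factors, the finite-dimensional results we know of concern two special models. Two reflections lead to a Jacobi ensemble \cite{col}. A reflection times a matrix of the Gaussian unitary ensemble (GUE) is a case of the Wilson--Dirac model solved by Kieburg, Verbaarschot, and Zafeiropoulos \cite{kvz1,kvz2,kie2}, which is the closest earlier work. For two GUE factors the macroscopic density is known \cite{bjw}. Numerical experiments in \cite{xiao} indicate that matrices with this symmetry have their own universal statistics near the real axis, different from those of real Gaussian matrices \cite{eks,bs}.

In this paper we provide, for complex Hermitian factors:
\begin{enumerate}
\item the joint eigenvalue law for arbitrary simple nonzero spectra, of any signature (Theorem~\ref{th1});
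\item a reduction to $2\times2$ blocks for two-level, Jacobi, and Gaussian factors (Theorem~\ref{th2}), which covers factors drawn uniformly from the matrix intervals $-\overline n_iI\preceq D_i\preceq\overline p_iI$;
\item for the symmetric versions of these ensembles in even dimension, the statistics of the number of real eigenvalues and the local limit of the non-real ones near the real axis (Theorems~\ref{th3} and~\ref{th4}).
\end{enumerate}
To the best of our knowledge these results are new outside the cases listed above. They rely on unitary invariance, and do not cover real symmetric factors with a random orthogonal orientation.

Section~\ref{s2} introduces the model and the moments that identify its law. Section~\ref{s3} deals with prescribed spectra, and Section~\ref{s4} with random ones. An example is worked out in Section~\ref{s5}, and conclusions are drawn in Section~\ref{s6}. The proofs are collected in the Appendices.

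\section{Essential structure of the problem}\label{s2}

\subsection{Product structure of ADMM}

Take $A_i=I$ and a scalar penalty $\epsilon>0$ in \eqref{problem}. If $f_i$ is a convex quadratic function on $\mathbb C^n$ with Hermitian Hessian $H_i$, then $D_i=(\epsilon I-H_i)(\epsilon I+H_i)^{-1}$. If $f_i$ is the indicator function of a subspace, then $D_i$ is the reflection in that subspace (see \cite{ers}). In both cases \eqref{R} describes the iteration exactly. In general we write
\begin{equation}\label{D}
D_1=V_1^*\diag(\alpha)V_1\;,\qquad D_2=V_2^*\diag(\beta)V_2\;,
\end{equation}
with $\alpha,\beta\in\mathbb R^n$ and $n\ge2$. Curvature information constrains $\alpha$ and $\beta$, but says nothing about the eigenvectors. We therefore take the following.

\begin{assumption}\label{a1}
The matrices $V_1,V_2$ are Haar distributed on the unitary group, and $\alpha,\beta,V_1,V_2$ are independent.\hfill$\Box$
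\end{assumption}

Only $V_2V_1^*$ affects the spectrum of $N$, so either orientation may equally well be fixed.

\subsection{Moment structure of the characteristic polynomial}

The polynomial
\[
\chi(z)=\det(zI-N)=z^n-e_1z^{n-1}+\dots+(-1)^ne_n
\]
is real, because $N$ and $N^*=D_2D_1$ have the same eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$. Let $\Delta(x)=\prod_{j<k}(x_j-x_k)$ and $C_n=1!\,2!\cdots(n-1)!$. For integers $h_1>\dots>h_n\ge0$ define the Schur polynomial
\[
s_h(N)=s_h(\lambda)=\det[\lambda_j^{h_k}]\,/\,\Delta(\lambda)\;.
\]
It is the character of an irreducible polynomial representation of dimension $\Delta(h)/C_n$. By Schur's lemma, the mean of the image of $D_i$ in this representation is a scalar matrix. Whenever all moments are finite, this gives the classical identity
\begin{equation}\label{char}
\E\,s_h(N)=C_n\,\frac{\E\,s_h(D_1)\;\E\,s_h(D_2)}{\Delta(h)}\;.
\end{equation}
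The $s_h$ span the polynomials in $e_1,\dots,e_n$. Hence \emph{a compactly supported finite signed measure on the real monic polynomials of degree $n$ is determined by its Schur moments}. Identity \eqref{char} holds whatever the signs of $\alpha$ and $\beta$, and our task is to invert it.

\section{Characterisation of the eigenvalue law for prescribed spectra}\label{s3}

\subsection{A simplified scenario}

Let $n=2$, with $\Delta(\alpha)\Delta(\beta)\ne0$. Then
\[
e_1=\alpha_1\beta_2+\alpha_2\beta_1+\Delta(\alpha)\Delta(\beta)\,|(V_2V_1^*)_{11}|^2\;,
\]
and the last factor is uniform on $[0,1]$. If one of the $D_i$ is semidefinite, the eigenvalues are real. If both are indefinite, the arithmetic--geometric mean inequality shows that the range of $e_1$ contains $[-2r,2r]$, where $r^2=\alpha_1\alpha_2\beta_1\beta_2$. A non-real couple $re^{\pm\ii\phi}$ then occurs with probability
\begin{equation}\label{two}
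\frac{2r\sin\phi}{|\Delta(\alpha)\Delta(\beta)|}\,d\phi\;,\qquad 0<\phi<\pi\;.
\end{equation}
Thus the density of the \emph{coefficient} $e_1$ does not depend on $\phi$. This feature persists in every dimension.

\subsection{The general statement}

Fix $e_n\neq0$. For almost every $(e_1,\dots,e_{n-1})$ the roots of $\chi$ are simple, and two of them have the same modulus only if they are conjugate. We list them by decreasing modulus, with the upper root of each couple first. This splits $\{1,\dots,n\}$ into consecutive \emph{groups} $B_1,\dots,B_L$, of size $d_k=1$ for a real root and $d_k=2$ for a couple. There are $\ell=n-L$ couples. We denote by $\phi\in(0,\pi)^\ell$ the arguments of their upper roots, and set
\[
c_k=\sum_{j\in B_k}\log|\lambda_j|\;,\qquad dc=dc_1\cdots dc_{L-1}\;.
\]

Consider the network on nodes $1,\dots,L$ with $d_kd_l$ parallel arcs from $k$ to $l$ for all $k<l$. For $t\in\mathbb R^L$ with zero sum, let $T_d(t)$ be the volume of the polytope of nonnegative flows with net outflow $t_k$ at node $k$. The volume is taken in the coordinates left after eliminating one arc from $k$ to $k+1$ for each $k<L$; if none is left, a nonempty polytope has volume one. Then $T_d$ is piecewise polynomial of degree $\binom{n-1}2$, and
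\begin{equation}\label{lap}
\int e^{-\langle s,t\rangle}\,T_d(t)\,dt_1\cdots dt_{L-1}=\prod_{k<l}(s_k-s_l)^{-d_kd_l}\;,\qquad \operatorname{Re}s_1>\dots>\operatorname{Re}s_L\;.
\end{equation}

Finally, we call rearrangements $\alpha'$ of $\alpha$ and $\beta'$ of $\beta$ \emph{compatible} with $\lambda$ if:
\begin{enumerate}
\item[a)] $\alpha'_j\beta'_j\lambda_j>0$ on every group $\{j\}$;
\item[b)] $\alpha'_j>0>\alpha'_{j+1}$ and $\beta'_j>0>\beta'_{j+1}$ on every group $\{j,j+1\}$.
\end{enumerate}
For rearrangements $\alpha',\beta'$ we write $y'_k=\sum_{j\in B_k}\log|\alpha'_j\beta'_j|$.

\begin{theorem}\label{th1}
Let Assumption~\ref{a1} hold with deterministic $\alpha$ and $\beta$, each having distinct nonzero entries. Then $e_n=\prod_j\alpha_j\beta_j$, and $(e_1,\dots,e_{n-1})$ has Lebesgue density $C_n|S(\lambda)|$, where
\begin{equation}\label{S}
S(\lambda)=\sum_{(\alpha',\beta')\ \mathrm{compatible}}\frac{T_d(y'-c)}{\Delta(\alpha')\,\Delta(\beta')}\;.
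\end{equation}
Equivalently, for each choice of the group sizes and of the signs of the real roots, the eigenvalues of $N$ have law
\begin{equation}\label{law}
C_n\,|\Delta(\lambda)\,S(\lambda)|\;dc\;d\phi\;.
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{A}. \end{IEEEproof}

For instance, let $n=3$, $\alpha_1>\alpha_2>0>\alpha_3$, and $\beta_1>\beta_2>0>\beta_3$. Where $\chi$ has a single real root $x$, the density of $(e_1,e_2)$ is
\[
\frac{2}{|\Delta(\alpha)\Delta(\beta)|}\sum_{j,k=1}^2(-1)^{j+k}\Big[\log\frac{\alpha_j\beta_k}{x}\Big]^+\;,\qquad [u]^+=\max(u,0)\;.
\]

The distribution function of the ADMM rate at $r$ is the integral of \eqref{law} over $\{\max_j|1-q+q\lambda_j|\le r\}$. The law of $\chi$ is weakly continuous in $(\alpha,\beta)$, so repeated or zero entries are reached as limits. Moreover, $S$ does not involve $\phi$, which proves the following.

\begin{corollary}
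In the setting of Theorem~\ref{th1}, condition on the real eigenvalues and on the moduli of the non-real ones. The arguments $\phi$ then have density proportional to $|\Delta(\lambda)|$ on $(0,\pi)^\ell$, whatever $\alpha$ and $\beta$.\hfill$\Box$
\end{corollary}

\section{Joint role of two random factors}\label{s4}

\subsection{Reduction to blocks of size two}

When only bounds on the curvature are available, it is natural to let the spectra be random too.

\begin{assumption}\label{a2}
Each factor $D_i$ is of one of the following kinds, with its own parameters $\overline p,\overline n>0$, $\tau,\tau'>-1$, $t_0\in\mathbb R$:
\begin{enumerate}
\item \emph{two-level}, with eigenvalues $\overline p$ and $-\overline n$ of multiplicities $p_i,p_i'\ge1$;
\item \emph{Jacobi}, with density proportional to $\det(\overline pI-D)^\tau\det(\overline nI+D)^{\tau'}$ on $-\overline nI\prec D\prec\overline pI$;
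\item \emph{Gaussian}, with density proportional to $\exp(-\frac12\tr(D-t_0I)^2)$.
\end{enumerate}
In the last two cases we set $(p_i,p_i')=(\lceil n/2\rceil,\lfloor n/2\rfloor)$.\hfill$\Box$
\end{assumption}

The choice $\tau=\tau'=0$ is the uniform distribution on a matrix interval. Let $m=\min(p_1,p_1',p_2,p_2')$. To each factor we attach two smaller factors of the same kind, with the same $\overline p,\overline n,t_0$:
\begin{center}
\begin{tabular}{l|c|c}
 & size $2$ & size $n-2m$\\\hline
two-level, multiplicities & $(1,1)$ & $(p_i-m,\;p_i'-m)$\\
Jacobi, exponents & $(\tau+\lfloor n/2\rfloor-1,\;\tau'+\lceil n/2\rceil-1)$ & $(\tau+m,\;\tau'+m)$
\end{tabular}
\end{center}
A Gaussian factor only changes its size. Let $\chi_1,\dots,\chi_m$ be copies of the characteristic polynomial of the product of size $2$, and $\chi_0$ that of the product of size $n-2m$, all independent. If $n=2m$, then $\chi_0=1$. Otherwise one factor of the second product is a multiple of the identity, so that $\chi_0$ has real roots. We write $\Res(\chi_j,\chi_l)=\prod(z-z')$, with $z$ and $z'$ running over the roots of $\chi_j$ and $\chi_l$, respectively.

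\begin{theorem}\label{th2}
Under Assumptions~\ref{a1} and~\ref{a2}, let $\mathcal R=\prod_{0\le j<l\le m}\Res(\chi_j,\chi_l)$. Then $\E\,\mathcal R\ne0$, and for every bounded measurable $\varphi$
\begin{equation}\label{blocks}
\E\,\varphi(\chi)=\frac{\E\,[\mathcal R\,\varphi(\chi_0\chi_1\cdots\chi_m)]}{\E\,\mathcal R}\;.
\end{equation}
If $n=2m$, then for every bounded measurable $g$ on $\mathbb C$
\begin{equation}\label{pf}
\E\prod_{j=1}^ng(\lambda_j)=\frac{\Pf Q_g}{\Pf Q_1}\;,\qquad
Q_g(a,b)=\E\Big[g(z)g(z')\,\frac{z^bz'^a-z^az'^b}{z-z'}\Big]\;,
\end{equation}
where $0\le a,b<n$, and $z,z'$ are the roots of $\chi_1$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{B}. \end{IEEEproof}

The block structure of \cite[Theorem~1]{ers} thus survives in law for factors with continuous spectra, although such matrices cannot in general be brought to a common block form. The blocks interact through the weight $\mathcal R$, which may take either sign. Taking for $g$ the indicator function of $\{|1-q+qz|\le r\}$ in \eqref{pf} gives $\mathbb P(\rho(R)\le r)$ as a ratio of two $n\times n$ Pfaffians.

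\subsection{Symmetric scenario}

\begin{assumption}\label{a3}
The dimension is $n=2m$. Each factor is one of those in the table below, with $\tau$ independent of $n$, and the factors are not both two-level.\hfill$\Box$
\end{assumption}
\begin{center}
\begin{tabular}{l|c|c}
factor $D_i$ & $\gamma_i(s)$ & $\sigma_i(x)$\\\hline
two-level, $\overline p=\overline n=1$, $p_i=p_i'=m$ & $1$ & $0$\\
Jacobi, $\overline p=\overline n=1$, $\tau'=\tau$ & $B(\frac{s+1}2,\tau+m)/B(\frac12,\tau+m)$ & $1/(2x(1+x))$\\
Gaussian, $t_0=0$ (GUE) & $2^{s/2}\,\Gamma(\frac{s+1}2)/\sqrt\pi$ & $1/(2x)$
\end{tabular}
\end{center}
Here $B$ is the beta function. We put $\gamma=\gamma_1\gamma_2$, $\psi=\log\gamma$, and $\sigma=\sigma_1+\sigma_2$. From now on, unless otherwise stated, $a$ runs over the even and $b$ over the odd integers in $[0,n-1]$, and
\begin{equation}\label{uv}
u_a=\frac{n-a}{2^n}\binom a{a/2}\binom{n-a}{(n-a)/2}\;,\qquad v_b=u_{n-1-b}\;,\qquad
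\theta_{ab}=\frac{\gamma(\frac{a+b}2)\,\gamma(\frac{a+b}2+1)}{\gamma(a)\,\gamma(b+1)}\;.
\end{equation}

\begin{theorem}\label{th3}
Under Assumptions~\ref{a1} and~\ref{a3}, the number $n_{\mathbb R}$ of real eigenvalues of $N$ satisfies
\begin{equation}\label{gen}
\E\,t^{\,n_{\mathbb R}}=\det\Big[\frac{t^2+(1-t^2)\theta_{ab}}{b-a}\Big]\Big/\det\Big[\frac1{b-a}\Big]\;,
\end{equation}
and, with the asymptotic relation holding as $n\to\infty$,
\begin{equation}\label{mean}
\E\,n_{\mathbb R}=2\sum_{a,b}\frac{u_av_b\,(1-\theta_{ab})}{(b-a)^2}\;\sim\;\frac{2\sqrt n}{\pi^{3/2}}\int_0^1\sqrt{\sigma(x)}\,dx\;.
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{C}. \end{IEEEproof}

In particular, for the product of two GUE matrices $\E\,n_{\mathbb R}\sim4\pi^{-3/2}\sqrt n$ along even $n$. For $n=4$ this product has $0$, $2$, or $4$ real eigenvalues with probabilities $42/128$, $79/128$, and $7/128$.

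To describe the non-real eigenvalues, let $\omega$ be the measure on $(0,\infty)$ such that
\begin{equation}\label{om}
\int r^{2s}\,\omega(dr)=\tfrac14\gamma(s)\gamma(s+1)\qquad\text{for all real } s\ge0\;.
\end{equation}
It is constructed in Appendix~\ref{C}. For two GUE factors it is $\frac2\pi rK_0(2r)\,dr$, with $K_0$ the modified Bessel function. Let also
\begin{equation}\label{kap}
\kappa(z,z')=\sum_{a,b}\frac{u_av_b}{\gamma(a)\gamma(b+1)}\;\frac{z^bz'^a-z^az'^b}{\ii\,(b-a)}\;.
\end{equation}
For an antisymmetric kernel $F$, we denote by $\Pf_kF$ the Pfaffian of its $2k\times2k$ matrix at the points $(z_1,\bar z_1,\dots,z_k,\bar z_k)$.

\begin{theorem}\label{th4}
Let Assumptions~\ref{a1} and~\ref{a3} hold.
\begin{enumerate}
\item The $k$-point correlation measure of the eigenvalues $z_j=r_je^{\ii\phi_j}$ in the open upper half-plane is $\Pf_k\kappa\cdot\prod_j\omega(dr_j)\,d\phi_j$.
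\item Fix $x\in(0,1)$, and use the local coordinate $\zeta$ given by $z=r_0e^{\delta\zeta}$, where $r_0=e^{\psi'(nx)}$ and $\delta=\sqrt{\psi''(nx)}$. As $n\to\infty$, these measures converge vaguely on $\{\operatorname{Im}\zeta_j>0\}$ to the measure with density
\begin{equation}\label{lim}
\Pf_k\kappa_\infty\cdot\prod_{j=1}^k\frac{e^{-(\operatorname{Re}\zeta_j)^2}}{2\pi}\;,\qquad
\kappa_\infty(\zeta,\zeta')=e^{(\zeta+\zeta')^2/4}\,\erf\Big(\frac{\zeta-\zeta'}{2\ii}\Big)\;.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{Dd}. \end{IEEEproof}

The limit \eqref{lim} depends neither on $x$ nor on the kinds of the factors. Its one-point density is $\erf(\operatorname{Im}\zeta)/(2\pi)$; an error-function profile also arises in the Wilson--Dirac model \cite{kvz2}. This density reaches its bulk value with a Gaussian tail, whereas that of real Gaussian matrices does so algebraically \cite{bs}. For the non-real eigenvalues of the present family, Theorem~\ref{th4} therefore establishes a common limit distinct from the real Gaussian one, in agreement with the observations of \cite{xiao}.

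\section{Application example}\label{s5}

Consider the minimisation of a convex quadratic function over a subspace of $\mathbb C^n$ of dimension $m=n/2$. Then $D_2$ is a reflection, and convexity alone says that $-I\preceq D_1\preceq I$. For $q=1$ the worst-case bound of \cite{ers} is $\rho(R)\le1$. We draw $D_1$ uniformly from this matrix interval.

In the problem of size two we have $\beta=(1,-1)$, and $\alpha$ has density proportional to $\Delta(\alpha)^2[(1-\alpha_1^2)(1-\alpha_2^2)]^{m-1}$. Put $t=\alpha_1+\alpha_2$ and $e_2=-\alpha_1\alpha_2$, so that the bracket equals $(1-e_2)^2-t^2$. Given $\alpha$, the trace $e_1$ is uniform on $e_1^2\le\Delta(\alpha)^2=t^2+4e_2$. One factor $|\Delta(\alpha)|$ is the Jacobian of the change of variables, and the other cancels against the density of $e_1$. Hence the coefficients of $\chi_1$ have density proportional to
\[
\int_{\sqrt{[e_1^2-4e_2]^+}}^{1-e_2}\big((1-e_2)^2-t^2\big)^{m-1}dt\;,\qquad |e_1|-1<e_2<1\;.
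\]
Inserted in \eqref{pf}, this gives the distribution of the rate for every even $n$ and every $q$. In the smallest case, $n=2$ and $q=1$, one finds $\mathbb P(\rho(R)\le r)=3r^3-r^4-r^5$ on $[0,1]$, with mean rate $37/60$.

A step with $q=1/(1-\lambda)$ annihilates the mode of a real eigenvalue $\lambda$. A cycle of the kind proposed in \cite{ers} can thus remove all the real modes in $n_{\mathbb R}$ steps, provided they are known. By \eqref{mean} its expected length is
\[
\E\,n_{\mathbb R}\sim(2/\pi)^{3/2}\log(1+\sqrt2)\,\sqrt n\approx0.448\sqrt n\;.
\]
All the other modes are non-real, and no real $q$ annihilates any of them.

\section{Conclusions}\label{s6}

We have identified the law of the spectrum that governs linearised ADMM when the two factors are Hermitian and randomly oriented. For prescribed simple nonzero spectra, the density of the characteristic polynomial is an alternating sum of flow volumes, and it ignores the arguments of the non-real roots. For two-level, Jacobi, and Gaussian factors the law reduces to blocks of size two. Two questions are left open. The first is whether \eqref{lim} holds for general prescribed spectra, for which \eqref{S} offers an exact starting point. The second is the real symmetric case, where zonal polynomials replace Schur polynomials and the determinantal formulas used here are lost.

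\appendices

\section{Proof of Theorem~\ref{th1}}\label{A}

Since $\varepsilon(\lambda)=\ii^{-\ell}\Delta(\lambda)/|\Delta(\lambda)|$ equals $\pm1$, the formula
\[
\mathsf P=C_n\,\varepsilon(\lambda)S(\lambda)\,de_1\cdots de_{n-1}
\]
defines a signed measure on the polynomials with $e_n=\prod_j\alpha_j\beta_j$. A term of \eqref{S} vanishes unless $c_1\le y_1'$, because node $1$ has no incoming arc. The roots are therefore bounded on the support of $\mathsf P$. Their product being fixed, $c$ and $S$ are bounded too, so $\mathsf P$ is finite and compactly supported.

The map $\lambda\mapsto e$ has Jacobian $\pm\Delta(\lambda)$. Moreover $|d\lambda_j|=|\lambda_j|\,dc_k$ for a real root, $|d\lambda_j\wedge d\bar\lambda_j|=|\lambda_j|^2dc_k\,d\phi$ for a couple, and $|de_n|=|e_n|\,d(\sum c_k)$. Hence
\begin{equation}\label{jac}
de_1\cdots de_{n-1}=|\Delta(\lambda)|\,dc\,d\phi\;,\qquad \mathsf P=C_n\,\ii^{-\ell}\Delta(\lambda)S(\lambda)\,dc\,d\phi\;.
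\end{equation}
It suffices to show that $\mathsf P$ has the moments \eqref{char}. It is then the law of $\chi$, and so $\varepsilon S=|S|$ almost everywhere.

\subsection{An inversion lemma}

The following device is familiar from multiplicity formulas \cite{gls}. Let $\mathcal H=\{c\in\mathbb R^L:\sum c_k=\log|e_n|\}$, and consider a finite linear combination $E(s)$ of terms
\begin{equation}\label{term}
e^{\langle s,y\rangle}\Big/\prod_{v\in\Psi}\langle s,v\rangle\;,
\end{equation}
where $y\in\mathcal H$ and $\Psi$ is a list of nonzero real vectors spanning $\{\sum c_k=0\}$. Let $s^0\in\mathbb R^L$ be orthogonal to none of the vectors that occur. Changing signs, we may assume that $\langle s^0,v\rangle>0$ for all of them. On $s^0+\ii\mathbb R^L$, the term \eqref{term} is then the Laplace transform of the image of Lebesgue measure on $[0,\infty)^\Psi$ under $f\mapsto y-\sum f_vv$. This image has a density on $\mathcal H$, which we call the \emph{inverse of the term along $s^0$}.

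\begin{lemma}\label{inv}
If $E$ is entire, then its termwise inverse $F$ along $s^0$ does not depend on $s^0$, has compact support, and satisfies $E(s)=\int_{\mathcal H}e^{\langle s,c\rangle}F(c)\,dc$ for all $s\in\mathbb C^L$.
\end{lemma}
\begin{IEEEproof}
A polynomial multiple of $E$ is the transform of a distribution with finite support. An entire quotient of the transform of a compactly supported distribution by a polynomial is again the transform of a compactly supported distribution \cite[Theorem~7.3.2]{hor}. So $E$ is the transform of such a distribution $U$. The finite measure $e^{\langle s^0,c\rangle}F\,dc$ and the distribution $e^{\langle s^0,c\rangle}U$ have the same Fourier transform. Hence $F\,dc=U$.
\end{IEEEproof}

\subsection{Removing the poles}

Fix $h$, and for $s\in\mathbb C^n$ let
\[
A_\alpha(s)=\frac{\det[\operatorname{sgn}(\alpha_j)^{h_k}|\alpha_j|^{s_k}]}{\Delta(\alpha)}\;,\qquad G(s)=\frac{A_\alpha(s)A_\beta(s)}{\Delta(s)}\;.
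\]
By \eqref{char}, $\E\,s_h(N)=C_nG(h)$. If one factor is definite, $G$ is entire. In general it has poles, and their residues will produce the non-real eigenvalues.

A \emph{matching} $\mu$ is a partition of $\{1,\dots,n\}$ into singletons and pairs $\{k<l\}$ with $h_k-h_l$ odd. Let $G_\mu$ be obtained by multiplying $G$ by $\prod_{\{k<l\}\in\mu}(s_k-s_l)$ and then setting $s_k=s_l$ on each pair. It has one variable for each part of $\mu$.

Suppose that the variable of a pair meets that of a singleton. Then two columns of each determinant coincide, and the numerator cancels the double zero of the denominator. If the variables of two pairs meet, two couples of columns coincide in each determinant, and the numerator cancels the fourfold zero. Two singletons with the same parity of $h$ also give equal columns. So the only poles of $G_\mu$ are simple ones along $s_k=s_l$, for singletons $k<l$ with $h_k-h_l$ odd. The residue there is $G_{\mu'}$, where $\mu'$ joins $k$ and $l$.

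Write $\nu\ge\mu$ if $\nu$ contains all the pairs of $\mu$. We regard $G_\nu$ as a function of the variables of $\mu$ by giving each additional pair $\{k,l\}$ the value $(s_k+s_l)/2$. Define
\begin{equation}\label{Emu}
E_\mu=\sum_{\nu\ge\mu}G_\nu\prod_{\{k<l\}\in\nu\setminus\mu}\frac{-1}{s_k-s_l}\;.
\end{equation}
Along $s_k=s_l$, the residue of a term in which $k$ and $l$ are singletons cancels that of the term in which they are joined, and no other term has a pole there. Thus $E_\mu$ is entire. Inclusion--exclusion over sets of pairs inverts \eqref{Emu}, and gives
\begin{equation}\label{pfrac}
G(h)=\sum_\mu E_\mu(h^\mu)\prod_{\{k<l\}\in\mu}\frac1{h_k-h_l}\;,
\end{equation}
where $h^\mu$ collects the averages of $h$ over the parts of $\mu$. After the determinants are expanded, every term of $E_\mu$ has the form \eqref{term}. By Lemma~\ref{inv}, $E_\mu$ is the transform of a compactly supported function $F_\mu$.

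We now compute $F_\mu$. Number the parts of $\mu$ from $1$ to $L$ in any order, let $d_1,\dots,d_L$ be their sizes, and consider the region
\begin{equation}\label{region}
c_1/d_1>\dots>c_L/d_L\;.
\end{equation}
We invert \eqref{Emu} along a generic $s^0$ with $s^0_1>\dots>s^0_L$. Suppose that $\nu$ joins the singleton parts numbered $i<j$. In the terms coming from $\nu$, all the vectors $y$ and $v$ have equal $i$th and $j$th entries, except for the vector of the form $s_i-s_j$. Their inverses are therefore supported in $\{c_i\le c_j\}$, which misses \eqref{region}. Hence only $G_\mu$ contributes to $F_\mu$ on this region.

Let $w$ be the permutation that maps each group $B_k$ increasingly onto the $k$th part of $\mu$. Then $\Delta(s)=\operatorname{sgn}(w)\Delta(s_{w(1)},\dots,s_{w(n)})$, and
\[
A_\alpha(s)=\operatorname{sgn}(w)\sum_{\alpha'}\frac1{\Delta(\alpha')}\prod_j\operatorname{sgn}(\alpha'_j)^{h_{w(j)}}|\alpha_j'|^{s_{w(j)}}\;.
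\]
On a group $\{j,j+1\}$ set $s_{w(j)}=s_{w(j+1)}$, and compare the two terms that differ by exchanging $\alpha'_j$ and $\alpha'_{j+1}$. They cancel if these entries have the same sign, and are equal otherwise. We may thus impose condition b), at the cost of a factor $2(-1)^{h_{w(j+1)}}$ in each of $A_\alpha$ and $A_\beta$. By \eqref{lap}, on the region \eqref{region} we obtain
\begin{equation}\label{Fmu}
F_\mu(c)=4^\ell\operatorname{sgn}(w)\sum_{(\alpha',\beta')\text{ satisfying b)}}\frac{T_d(y'-c)}{\Delta(\alpha')\Delta(\beta')}\prod_{\text{groups }\{j\}}\operatorname{sgn}(\alpha_j'\beta_j')^{h_{w(j)}}\;.
\end{equation}

\subsection{Matching the moments}

By \eqref{jac}, $\int s_h\,d\mathsf P$ is the sum, over the group sizes and the signs of the real roots, of
\[
C_n\int\ii^{-\ell}\det[\lambda_j^{h_k}]\,S(\lambda)\,dc\,d\phi\;,
\]
with $c$ ranging over \eqref{region}. Expand the determinant along the groups. The terms are indexed by the permutations $w$ that increase on each group, and carry the sign $\operatorname{sgn}(w)$. A couple $e^{c_i/2\pm\ii\phi}$ that receives the columns $k<l$ contributes
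\[
e^{c_i(h_k+h_l)/2}\int_0^\pi2\sin\big((h_k-h_l)\phi\big)\,d\phi\;.
\]
The last integral is $4/(h_k-h_l)$ if $h_k-h_l$ is odd, and zero otherwise. So the surviving choices of $(d,w)$ are exactly the matchings $\mu$ with numbered parts.

Each $(\alpha',\beta')$ satisfying b) is compatible with exactly one choice of signs for the real roots, namely $\operatorname{sgn}\lambda_j=\operatorname{sgn}(\alpha'_j\beta'_j)$. The sum over signs therefore reproduces \eqref{Fmu}. As the numbering of the parts varies, the regions \eqref{region} tile $\mathcal H$ up to a null set. Consequently
\[
\int s_h\,d\mathsf P=C_n\sum_\mu\;\prod_{\{k<l\}\in\mu}\frac1{h_k-h_l}\int_{\mathcal H}e^{\langle h^\mu,c\rangle}F_\mu(c)\,dc=C_nG(h)
\]
by \eqref{pfrac}, which completes the proof.

\section{Proof of Theorem~\ref{th2}}\label{B}

\subsection{A determinantal identity}

For scalars $h_j$ and vectors $x_j\in\mathbb C^2$, $j=1,\dots,n$, and for $p+p'=n$, let $\mathcal V_{p,p'}(h,x)$ be the determinant with $j$th row
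\[
(x_{j,1},\,h_jx_{j,1},\dots,h_j^{p-1}x_{j,1},\;x_{j,2},\,h_jx_{j,2},\dots,h_j^{p'-1}x_{j,2})\;.
\]
For $\mathbf p=(p_1,p_1',p_2,p_2')$ put
\[
\Phi_{\mathbf p}=\mathcal V_{p_1,p_1'}(h,x)\,\mathcal V_{p_2,p_2'}(h,y)\,/\,\Delta(h)\;,
\]
with $\Phi_{\mathbf 0}=1$. This function is antisymmetric in the triples $(h_j,x_j,y_j)$. Let $\wedge$ denote the signed sum over shuffles of the arguments, and let $\mathbf 1=(1,1,1,1)$. For $\mathbf p=m\mathbf 1$ the next lemma is a Pfaffian identity of Okada \cite{oka,iotz}. We prove the form that we need.

\begin{lemma}\label{wedge}
If $m=\min\mathbf p$, then $\Phi_{\mathbf 1}^{\wedge m}\wedge\Phi_{\mathbf p-m\mathbf 1}=\pm\,m!\,\Phi_{\mathbf p}$.
\end{lemma}
\begin{IEEEproof}
We use induction on $m$, the case $m=0$ being trivial. The function $\Phi_{\mathbf p-m\mathbf 1}$ is a polynomial, since one of its determinants is a multiple of the Vandermonde determinant. At $h_1=h_2$, column operations give
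\[
\mathcal V_{p,p'}=\pm\det(x_1,x_2)\prod_{j\ge3}(h_j-h_1)\;\mathcal V_{p-1,p'-1}\;,
\]
the last factor being evaluated at the arguments $3,\dots,n$. The residue of $\Phi_{\mathbf p}$ along $h_1=h_2$ is thus $\pm\det(x_1,x_2)\det(y_1,y_2)\Phi_{\mathbf p-\mathbf 1}$. On the left-hand side, a pole arises only when arguments $1$ and $2$ enter the same one of the $m$ copies of $\Phi_{\mathbf 1}$. By induction its residue is $\pm m!$ times the same expression. For the right choice of sign, and by antisymmetry, the difference of the two sides is a polynomial.

Both sides are linear in each $x_j$ and each $y_j$. A monomial in these variables splits the indices into four classes, according to the components it selects. Their sizes $n_{11},n_{12},n_{21},n_{22}$ form a table with row sums $p_1,p_1'$ and column sums $p_2,p_2'$. The coefficient of the monomial in the difference is antisymmetric within each class, so it is either zero or of degree at least $\sum\binom{n_{kl}}2$. But both sides are homogeneous in $h$ of degree
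\[
\binom{p_1}2+\binom{p_1'}2+\binom{p_2}2+\binom{p_2'}2-\binom n2=\sum_{k,l}\binom{n_{kl}}2-n_{11}n_{22}-n_{12}n_{21}\;.
\]
All row and column sums are positive, so $n_{11}n_{22}+n_{12}n_{21}>0$. Hence every coefficient vanishes.
\end{IEEEproof}

\subsection{Moments of a single factor}

\begin{lemma}\label{single}
For each factor in Assumption~\ref{a2} there is a map $x:\{0,1,\dots\}\to\mathbb R^2$ such that $\E\,s_h(D_i)$ is a nonzero constant times $\mathcal V_{p_i,p_i'}(h,(x(h_j))_j)$. The same map serves for the attached factors of sizes $2$ and $n-2m$, with indices $(1,1)$ and $(p_i-m,p_i'-m)$.
\end{lemma}
\begin{IEEEproof}
For a two-level factor, the confluent limit in the definition of $s_h$ gives the claim with $x(k)=(\overline p^{\,k},(-\overline n)^k)$.

In the other cases the eigenvalues have density proportional to $\Delta(\alpha)^2\prod w(\alpha_j)$, with $w(t)=(\overline p-t)^\tau(\overline n+t)^{\tau'}$ or $w(t)=e^{-(t-t_0)^2/2}$. By Andr\'eief's identity, $\E\,s_h$ is a nonzero constant times $\det[\int t^{h_j}f_k(t)\,dt]$, for any basis $(f_k)$ of the space $\mathcal W=\{wP:\deg P<n\}$.

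Let $\Theta f=-(tf)'$. If $tf$ vanishes at the ends of the support (rapidly, in the Gaussian case), then $\int t^k\Theta f=k\int t^kf$. It is therefore enough to find a basis of $\mathcal W$ of the form
\begin{equation}\label{basis}
\Theta^jW_1\quad(0\le j<\lceil n/2\rceil)\;,\qquad\Theta^jW_2\quad(0\le j<\lfloor n/2\rfloor)\;,
\end{equation}
and to take $x(k)=(\int t^kW_1,\int t^kW_2)$. This is a two-function analogue of the derivative-type structure of \cite{kk}.

In the Gaussian case take $W_1=w$ and $W_2=tw$. Since $\Theta$ raises the degree of $P$ by two, \eqref{basis} is a basis.

In the Jacobi case take
\[
W_2=w\,(\overline p-t)^{\lfloor n/2\rfloor-1}(\overline n+t)^{\lceil n/2\rceil-1}\;,\qquad W_1=(\overline p-t)W_2\;.
\]
If $P$ vanishes at both endpoints, then $\Theta(wP)=w\tilde P$, where $\deg\tilde P\le\deg P$ and each order of vanishing drops by at most one. So the functions \eqref{basis} lie in $\mathcal W$, and no boundary terms occur. To prove their independence, suppose that $P_1(\Theta)W_1+P_2(\Theta)W_2=0$, and integrate against $|t|^s$, $s>0$, over each half-line. This gives
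\[
P_1(s)\int_{\pm t>0}|t|^sW_1+P_2(s)\int_{\pm t>0}|t|^sW_2=0\;.
\]
The ratio of the two integrals is less than $\overline p$ for $t>0$ and greater than $\overline p$ for $t<0$. Hence $P_1=P_2=0$.

Finally, the parameters of the attached factors are such that this construction returns the same $W_1$ and $W_2$ for them.
\end{IEEEproof}

\subsection{Conclusion of the proof}

By \eqref{char} and Lemma~\ref{single}, the Schur moments of $\chi$, $\chi_1$, and $\chi_0$ are nonzero constants times $\Phi_{\mathbf p}$, $\Phi_{\mathbf 1}$, and $\Phi_{\mathbf p-m\mathbf 1}$, evaluated with the same two maps. If $\lambda$ concatenates the roots $\lambda^{(l)}$ of the $\chi_l$, then
\begin{equation}\label{lapl}
\mathcal R\;s_h(\lambda)=\det[\lambda_j^{h_k}]\Big/\prod_{l=0}^m\Delta(\lambda^{(l)})\;.
\end{equation}
Laplace expansion turns the right-hand side into the wedge product of the Schur polynomials of the $\lambda^{(l)}$. By independence and Lemma~\ref{wedge}, $\E[\mathcal R\,s_h(\lambda)]=Z\,\E\,s_h(N)$, with $Z\ne0$ independent of $h$. The choice $h=(n-1,\dots,0)$ gives $Z=\E\,\mathcal R$. If no factor is Gaussian, all supports are compact, and \eqref{blocks} follows.

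A Gaussian factor is the limit, as $M\to\infty$, of Jacobi factors with $\overline p=M+t_0$, $\overline n=M-t_0$, and $\tau=\tau'=M^2/2$. When scaled to equal one at $t_0$, their weights and those of the attached factors converge pointwise to $e^{-(t-t_0)^2/2}$, and are bounded by a constant multiple of it. We have already shown that $\E\,\mathcal R\neq0$ in the Gaussian case. So \eqref{blocks} passes to the limit by dominated convergence.

For $n=2m$, multiply \eqref{lapl} with $h=(n-1,\dots,0)$ by $\prod g(\lambda_j)$ and expand in the same way. This yields $\E[\mathcal R\prod g(\lambda_j)]=\pm\,m!\Pf Q_g$, with a sign independent of $g$, and proves \eqref{pf}.

\section{Proof of Theorem~\ref{th3}}\label{C}

\subsection{Exact formulas}

Let $\xi,\xi'$ be independent symmetric variables which, according to the kind of $D_i$, are uniform on $\{\pm1\}$, have density proportional to $(1-t^2)^{\tau+m-1}$ on $(-1,1)$, or are standard normal. Then $\E|\xi|^s=\gamma_i(s)$. The eigenvalues of the $i$th factor of size two are distributed as $(\xi,\xi')$, reweighted by $(\xi-\xi')^2/(2\gamma_i(2))$. Its Schur moments are therefore
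\[
\big(\E\xi^{h_1+1}\,\E\xi^{h_2}-\E\xi^{h_1}\,\E\xi^{h_2+1}\big)/\gamma_i(2)\;.
\]
By \eqref{char}, $Q_1$ vanishes on indices of equal parity, and
\begin{equation}\label{Q1}
Q_1(a,b)=\frac{\gamma(a)\gamma(b+1)}{\gamma(2)\,(b-a)}\;.
\end{equation}

By \eqref{two}, $\chi_1$ has a root $re^{\ii\phi}$ in the upper half-plane with probability
\begin{equation}\label{sub}
2r\sin\phi\;\omega(dr)\,d\phi\,/\,\gamma(2)\;,
\end{equation}
where $\omega/\gamma(2)$ is the law of $r$ restricted to indefinite factors and weighted by $1/|\Delta(\alpha)\Delta(\beta)|$. Since
\[
\E\big[|\xi-\xi'|\,|\xi\xi'|^s;\ \xi\xi'<0\big]=\gamma_i(s)\gamma_i(s+1)\;,
\]
this measure satisfies \eqref{om}. Integration against \eqref{sub} shows that the non-real roots contribute $\theta_{ab}Q_1(a,b)$ to \eqref{Q1}, and nothing on indices of equal parity. Now take $g=t$ on the real axis and $g=1$ elsewhere in \eqref{pf}. Both Pfaffians reduce to determinants of their even--odd blocks, and \eqref{gen} follows.

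The inverse of the Cauchy matrix $[1/(b-a)]$ has $(b,a)$ entry \cite{sch}
\begin{equation}\label{cauchy}
\frac1{b-a}\cdot\frac{\prod_{b'}(b'-a)}{\prod_{a'\ne a}(a'-a)}\cdot\frac{\prod_{a'}(b-a')}{\prod_{b'\ne b}(b-b')}=\frac{u_av_b}{b-a}\;.
\end{equation}
Differentiating \eqref{gen} at $t=1$ gives the equality in \eqref{mean}.

\subsection{Asymptotics}

We write $\lesssim$ for an inequality up to a constant independent of $n,a,b$. The estimate $(\log\Gamma)''(y)=1/y+O(y^{-2})$ gives
\begin{equation}\label{psi}
0\le\psi''(s)\lesssim\frac1{s+1}\quad(s\ge0)\;,\qquad n\psi''(nx)\to\sigma(x)\;,
\end{equation}
the limit being locally uniform in $x>0$. Stirling's formula gives
\begin{equation}\label{stir}
u_av_b\lesssim\sqrt{\frac{(b+1)(n-a)}{(a+1)(n-b)}}\;,\qquad u_av_b\to\frac4{\pi^2}\quad\text{if }\ \frac an,\frac bn\to x\in(0,1)\;.
\end{equation}
Put $j=b-a$. Apply the identity
\[
\psi(c+t)+\psi(c-t)-2\psi(c)=\int\big[|t|-|y|\big]^+\psi''(c+y)\,dy
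\]
at $c=(a+b+1)/2$, with $t=(j+1)/2$ and with $t=1/2$. The difference of the two kernels has constant sign, so
\begin{equation}\label{theta}
\log\theta_{ab}=-\tfrac14\,j(j+2)\,\psi''(s^*)\qquad\text{for some } s^*\in[\min(a,b),\,\max(a,b)+1]\;.
\end{equation}
In particular $\theta_{ab}\le1$ unless $j=-1$, and $|1-\theta_{ab}|\lesssim1$ in all cases.

Let $M=\min(a+1,n-a)$, and consider first the terms of \eqref{mean} with $|j|>M/2$. By \eqref{stir}, $u_av_b\lesssim1$ for $j<0$, while for $j>0$
\[
\frac{u_av_b}{j^2}\lesssim\frac1{\sqrt M}\Big(\frac1{j^{3/2}}+\frac1{j\sqrt{n-a-j}}\Big)\;.
\]
For fixed $a$ these terms sum to $O(M^{-1}\log n)$. Their total is $O(\log^2n)$.

For $|j|\le M/2$, \eqref{psi}--\eqref{theta} bound the modulus of the summand by a constant times $\min(j^{-2},(a+1)^{-1})$. Assign to $(a,b)$ the cell $a<nx\le a+2$, $j-1<\sqrt n\,y\le j+1$, which has area $4n^{-3/2}$. On this cell, $n$ times the summand is dominated by a constant times $\min(y^{-2},x^{-1})$, an integrable function on $(0,1)\times\mathbb R$. By dominated convergence,
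\[
\frac{\E\,n_{\mathbb R}}{\sqrt n}\to\frac2{\pi^2}\int_0^1\!\!\int_{\mathbb R}\frac{1-e^{-\sigma(x)y^2/4}}{y^2}\,dy\,dx=\frac2{\pi^2}\int_0^1\sqrt{\pi\sigma(x)}\,dx\;,
\]
as claimed.

\section{Proof of Theorem~\ref{th4}}\label{Dd}

\subsection{Finite dimension}

We follow the usual route from \eqref{pf} to correlation functions (see, e.g., \cite{bs}). Identify antisymmetric matrices with two-forms, and let $\mathbf m(z)=(1,z,\dots,z^{n-1})^T$. If $f$ is supported in the open upper half-plane, \eqref{sub} gives
\[
Q_{1+f}=Q_1+\frac1{\ii\gamma(2)}\int f(z)\;\mathbf m(\bar z)\wedge\mathbf m(z)\;\omega(dr)\,d\phi\;.
\]
For an invertible antisymmetric $Q$ of size $2m$, the Pfaffian is the coefficient of the top form in $Q^{\wedge m}/m!$. Moreover, for $k\le m$,
\[
\mathbf w_1\wedge\dots\wedge\mathbf w_{2k}\wedge\frac{Q^{\wedge(m-k)}}{(m-k)!}=\Pf\big[\mathbf w_l^TQ^{-1}\mathbf w_j\big]_{j,l}\;\frac{Q^{\wedge m}}{m!}\;,
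\]
as one checks on basis vectors when $Q$ is in standard form. By \eqref{Q1} and \eqref{cauchy}, $\mathbf m(z)^TQ_1^{-1}\mathbf m(z')=\ii\gamma(2)\,\kappa(z,z')$. The binomial expansion of $Q_{1+f}^{\wedge m}$ therefore turns \eqref{pf} into
\[
\E\prod_j\big(1+f(\lambda_j)\big)=\sum_{k=0}^m\frac1{k!}\int\Pf_k\kappa\;\prod_{j=1}^kf(z_j)\,\omega(dr_j)\,d\phi_j\;.
\]
This identifies the correlation measures for $k\le m$. For $k>m$ they vanish, and so does $\Pf_k\kappa$, since $\kappa$ has rank $n$.

\subsection{Local limit}

Let $s_0=nx$ and
\[
\Psi_n(t)=\psi(s_0+t/\delta)-\psi(s_0)-\psi'(s_0)\,t/\delta\;,\qquad t\ge-\delta s_0\;.
\]
By \eqref{psi}, $\delta^2\sim\sigma(x)/n$, and $\Psi_n(t)\to t^2/2$ locally uniformly. Since $\Psi_n$ is convex, for each $K$ there is a $K'$ such that $\Psi_n(t)\ge K|t|-K'$ on its whole domain for all large $n$.

Put $t=\delta(a-s_0)$, $t'=\delta(b-s_0)$, and $z^{s_0}=r_0^{s_0}e^{\delta s_0\zeta}$. Then \eqref{kap} reads
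\[
\tilde\kappa(\zeta,\zeta'):=\frac{\delta\,r_0\,\gamma(s_0)^2}{z^{s_0}z'^{s_0}}\,\kappa(z,z')=\delta^2\sum_{a,b}u_av_b\,e^{-\Psi_n(t)-\Psi_n(t'+\delta)}\,\frac{e^{t'\zeta+t\zeta'}-e^{t\zeta+t'\zeta'}}{\ii\,(t'-t)}\;.
\]
This is a Riemann sum of mesh $2\delta$. For bounded $\zeta,\zeta'$ the last quotient is bounded by a constant times $e^{K(|t|+|t'|)}$, for some $K$. By \eqref{stir}, $u_av_b$ is bounded when $a/n$ and $b/n$ are near $x$, and is $O(n)$ always, so it is $O(1+t^2+t'^2)$. Dominated convergence gives, locally uniformly,
\[
\tilde\kappa(\zeta,\zeta')\to\frac1{\pi^2}\iint e^{-(t^2+t'^2)/2}\,\frac{e^{t'\zeta+t\zeta'}-e^{t\zeta+t'\zeta'}}{\ii\,(t'-t)}\,dt\,dt'
=\frac2{\ii\pi}\,e^{(\zeta+\zeta')^2/4}\int_0^{\zeta-\zeta'}e^{y^2/4}dy\;.
\]
The integral is evaluated by passing to the variables $t'\pm t$ and differentiating in $\zeta-\zeta'$. The result equals $2\kappa_\infty/\sqrt\pi$.

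Replacing $\kappa$ by $\tilde\kappa$ in the Pfaffian replaces each $\omega(dr)\,d\phi$ by $\tilde\omega(dX)\,dY$, where $\zeta=X+\ii Y$ and $\tilde\omega=r^{2s_0}\omega(dr)/(r_0\gamma(s_0)^2)$. By \eqref{om}, for every real $y$,
\[
\int e^{yX}\,\tilde\omega(dX)=\tfrac14\,e^{\Psi_n(y/2)+\Psi_n(y/2+\delta)}\to\tfrac14\,e^{y^2/4}\;.
\]
Hence $\tilde\omega$ converges weakly to $e^{-X^2}dX/(4\sqrt\pi)$. Together with the locally uniform convergence of $\tilde\kappa$, this proves \eqref{lim}.

\end{document}
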